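# Individually Secure Adaptive Group Testing with Known Pools and No Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Secure Group Testing* identifies $K$ defective items out of $N$ while protecting their status from an eavesdropper who obtains a fraction $\delta$ of the test outcomes. The schemes of Cohen, Cohen and Gurewitz do this by concealing which items enter each pool.

We study an eavesdropper who *knows the pools*. Tests are noiseless, $K$ is known, and the defective set is uniform. Such an eavesdropper necessarily learns essentially a $\delta$ fraction of the entropy of the defective set. We prove that she can nevertheless be limited to an $\varepsilon$ fraction of the entropy of every item's status, for any $\varepsilon>0$. When $K$ and $N/K$ are large enough in terms of $\varepsilon$ and $\delta$, this takes $O_{\varepsilon,\delta}(K\log(N/K))$ tests, with zero error, public feedback, and no key or secret randomness. The guarantee extends to all sets of at most $uN$ items for any fixed $u<1-\delta$, and this threshold is optimal.

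When the tests are divided among a fixed number of curious but honest labs, all but one of which may collude, we nearly determine the price of this secrecy. For small $\varepsilon$ and large enough $K$ and $N/K$, the optimal number of tests is $K\log(N/K)$ times a factor between $2^{\Omega(1/\varepsilon)}$ and $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. The lower bound holds even with secret keys. The constructions use a convexity argument in the style of Behrend to make Boolean tests compute sums of the labels of the defectives, so that the defectives mask one another.

## I. Introduction

In *Group Testing* (GT) [1], a pool of items tests positive exactly when it contains a defective. With $n=N/K$ large, about $K\log n$ adaptive tests are necessary and sufficient to find all the defectives [2].

Cohen, Cohen and Gurewitz [3], [4] added an eavesdropper, Eve, who intercepts a fraction $\delta$ of the outcomes. For fixed $K$ and a private feedback link of rate $R_f$, they showed that secrecy multiplies the number of tests by $1/\min\{1,1-\delta+R_f\}$. In [4] they also considered several curious labs, and proposed protecting the items from each lab by means of the data of the others.

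These schemes depend on Eve not knowing which items were mixed into the tests she sees. This assumption can fail. A pool of digital objects is often just a list of its members. A lab may receive labelled tubes, or may detect the contributors to a mixture from their DNA [5]. Standard designs then protect individuals poorly. For example, take a Bernoulli design with $K\log n$ tests, and let Eve strike out the members of the negative pools she sees. She is left with roughly $Nn^{-\delta/2}$ suspects, among whom are all the defectives. More tests only shorten her list.

We ask whether secure GT is possible at all when the pools are known.

### Main Contribution

We show that it is possible for each individual, and for all groups up to a sharp size threshold, although not for the whole population at once. No secret randomness is needed. For curious labs, we determine the logarithm of the overhead in tests up to a factor $O(\log(1/\varepsilon))$.

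To see the idea, suppose that two defectives lie in two known bins, and that their labels are integer vectors $x_1$ and $x_2$. If one lab learns $x_1+x_2$ and another learns $x_1+2x_2$, the doctor can find both labels, while neither lab knows much about either label.

The difficulty is that a Boolean test cannot add. A negative outcome certifies one property of $x_1$ and a separate property of $x_2$. We design tests for which these properties carry very little information, but determine the sum when combined with the positive outcomes that preceded them. The same geometry lets the doctor verify the answer without revealing it.

Section II defines the models and Section III reviews related work. Section IV states the results. Section V gives the construction for the erasure eavesdropper, and Section VI proves the converse. Section VII treats curious labs, and Section VIII concludes.

## II. Problem Formulation

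The defective set $S$ is uniform among the $K$-subsets of $[N]=\{1,\dots,N\}$, and $K$ is known. Write $n=N/K$, $A_j=\mathbf 1\{j\in S\}$ and $A_U=(A_j)_{j\in U}$. Logarithms are to base 2, and $h$ is the binary entropy function.

A scheme performs exactly $T$ tests. At time $t$ the mixer forms a pool $X_t\subseteq[N]$, possibly empty. The outcome is $Y_t=\mathbf 1\{X_t\cap S\ne\emptyset\}$. The doctor receives all outcomes and estimates $S$, with error probability $P_e$. A scheme is *keyless* if all of its randomness is public. Eve's view $Z$ is given by one of two models.

**Erasure model.** The doctor's feedback to the mixer is public. Eve knows the public randomness, the feedback and *all* the pools. She sees each outcome independently with probability $\delta\in(0,1)$.

**Lab model.** Each test is assigned to one of $L\ge2$ labs. That lab learns $(t,X_t,Y_t)$ and truthfully reports $Y_t$ to the doctor and the mixer. As in [4], its link is not seen by the other labs. The doctor may also post public messages. Eve is a coalition of $\delta L\in\{1,\dots,L-1\}$ labs. She knows the public randomness, the public messages and everything her labs learn.

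**Definition 1.** A scheme is *$\varepsilon$-secure* if $I(A_j;Z)\le\varepsilon H(A_j)$ for every item $j$. It is *$(\varepsilon,u)$-secure* if
$$I(A_U;Z)\le\varepsilon H(A_U)\quad\text{for every } U\subseteq[N] \text{ with } |U|\le uN.$$
In the lab model, the condition must hold for every coalition.

By symmetry and submodularity, $H(A_U)$ is a concave function of $r=|U|$. At $r=N$ it equals $\log\binom NK\ge K\log n$. It is also at most $r\,h(1/n)$. Hence
$$\frac rn\log n\le H(A_U)\le \frac rn(\log n+\log e).\tag{1}$$

Definition 1 rules out the attack in the introduction. Suppose that Eve lists at most $Nn^{-\zeta}$ items, and that on average her list contains a fraction $\phi$ of the defectives. For a uniform item $J$, $\varepsilon$-security and data processing give
$$\varepsilon\, h(1/n)\ge I\big(A_J;\mathbf 1\{J\text{ is listed}\}\big)\ge \frac{\phi\zeta\log n-1}{n}.$$
Thus $\phi\le(\varepsilon+o(1))/\zeta$ as $n\to\infty$. The definition does allow Eve to confirm that many items are not defective, and in our schemes she does.

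## III. Related Work

The closest works are [3] and [4]. They require $I(S;Z)=o(T)$, and obtain it by choosing the rows of the testing matrix with secret randomness. Theorem 3 shows that with known pools this requirement cannot be met using $O(K\log n)$ tests. Our eavesdropper is therefore stronger than theirs, and our secrecy criterion is necessarily weaker.

Atallah et al. [6] obtain privacy by separating the party that prepares the pools from the party that analyzes them. Gonen, Langberg and Sprintson [7] study differential privacy, with only approximate recovery of the defectives. Truong, Aldridge and Scarlett [8] show that in sufficiently sparse regimes, a Bernoulli design with too few tests does not permit recovery of any fixed fraction of the defectives. That protection is much weaker than Definition 1, since it allows the list of suspects to shrink by a power of $n$. We know of no earlier scheme that meets Definition 1 with known pools and arbitrarily small $\varepsilon$.

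Several ingredients have earlier sources. Protecting independent messages by linear mixing is the principle of individual, or weak, security [9], [10], where the encoder knows the messages and can add them. Our use of strict convexity comes from Behrend [11]. It also underlies the graphs of Ruzsa and Szemerédi [12] and the protocol of Chandra, Furst and Lipton [13]. The idea that a large product set can pin down a relation between two inputs was suggested to us by the induced matchings of Alon, Moitra and Sudakov [14]. Ordered lists of product sets appear in communication complexity as rectangle overlays [15]. The per-item information used in our converse is familiar from separate decoding of items [2].

## IV. Main Results

Throughout, $0<\varepsilon\le1/4$ and $\lambda=\log(1/\varepsilon)$. The parameter $\varepsilon$ may depend on $N$ and $K$.

### A. Direct (Sufficiency)

**Theorem 1.** *Fix $\delta\in(0,1)$ and $u\in(0,1-\delta)$. There is a constant $C=C(\delta,u)$ such that if $K\ge C\lambda$ and $\log n\ge C\lambda^4/\varepsilon^2$, then the erasure model admits a keyless, zero-error, $(\varepsilon,u)$-secure scheme with*
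$$T\le 2^{C\lambda^4/\varepsilon^2}K\log n .$$

**Theorem 2.** *Consider the lab model with $L\ge 2$ labs.*

*(a) There is a constant $C=C(L)$ such that if $K\ge L$ and $\log n\ge C\lambda^2/\varepsilon^2$, then there is a keyless, zero-error scheme that is $\varepsilon$-secure against every coalition of at most $L-1$ labs, with*
$$T\le 2^{C\lambda/\varepsilon}K\log n .$$

*(b) Fix $\delta$ and $u\in(0,1-\delta)$. There is a constant $C=C(L,\delta,u)$ such that if $K\ge C\lambda$ and $\log n\ge C\lambda^6/\varepsilon^2$, then there is a keyless, zero-error, $(\varepsilon,u)$-secure scheme with*
$$T\le 2^{C\lambda^3/\varepsilon}K\log n .$$

The bounds on $T$ hold in the worst case. The schemes have large constants and use many rounds, so they establish fundamental limits and are not practical procedures.

### B. Converse (Necessity)

**Theorem 3.** *In either model, consider any scheme, even one with secret keys and unlimited private feedback. Assume only that Eve knows the pools of the tests whose outcomes she sees. Let $H_0=(1-P_e)\log\binom NK-1$.*

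*(a) We have $I(S;Z)\ge\delta H_0$ (for some coalition, in the lab model). Consequently, every nonempty set $U$ satisfies*
$$\frac{I(A_U;Z)}{H(A_U)}\ge 1-\frac{1-\delta H_0/H(S)}{|U|/N}.$$

*(b) If $P_e\le 1/10$, $\log n\ge10$, and the scheme is $\varepsilon$-secure with $\varepsilon\le\delta/6$, then*
$$T\ge 2^{\delta/(2\varepsilon)-4}\,K\log n .$$

When $P_e\to0$ and $n\to\infty$, we have $H_0/H(S)\to1$. Part (a) then shows that sets of $uN$ items leak a constant fraction of their entropy whenever $u>1-\delta$. So the threshold $1-\delta$ in Theorems 1 and 2(b) cannot be raised.

### C. Secrecy capacity with known pools

Fix a sequence of parameters with $K\to\infty$ and $n\to\infty$, keeping $\delta$ and $L$ constant. Let $C_s(\varepsilon)$ be the supremum of $\liminf K\log n/T$ over $\varepsilon$-secure schemes with $P_e\to0$. The three theorems give the following.

**Corollary 1.** *In both models, $C_s(\varepsilon)>0$ for every $\varepsilon>0$. Security with $\varepsilon\to0$ is possible within a budget of $T$ tests if and only if $T/(K\log n)\to\infty$. In the lab model, as $\varepsilon\to0$,*
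$$\Omega(1/\varepsilon)\le\log\frac1{C_s(\varepsilon)}\le O\big(\varepsilon^{-1}\log(1/\varepsilon)\big).$$
*These statements hold whether or not secret keys are allowed.*

## V. Code Construction with Public Feedback and a Proof for Theorem 1

The construction has integer parameters $m$ and $d$ with
$$2\le m\le K,\qquad 4m^2\le d\le\sqrt{\log n}.$$
In this section and in Section VII, the constants in $O(\cdot)$ are absolute. Only one component, the *sum query*, will change in the lab model.

### 1) Codebook Generation

Set
$$c=\Big\lfloor \frac{\log n}{d^2}\Big\rfloor,\qquad \ell=\Big\lceil\frac{\log n}{cd}\Big\rceil,\qquad G=2^{\ell+4m^2}.$$
Then
$$d\le\ell\le2d,\qquad G\le 2^{3d},\qquad \log n\le cd\ell\le(1+1/d)\log n.\tag{2}$$

Let $\mathcal X=\{0,\dots,2^\ell-1\}^d$. Label the items by a public, uniformly random injection into
$$[K]\times\{0,1\}^\ell\times\mathcal X^c .$$
The first two components of a label specify the item's *bin*. The other $c$ components are its *segments*, each of $d\ell$ bits. For $x\in\mathcal X$ and $\sigma\in\{0,\dots,G-1\}^d$, the integers $\|x\|^2$ and $\langle\sigma,x\rangle$ are less than $2^{6d}$, and $\|\sigma\|^2<2^{7d}$.

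We mix segments using the matrices $(k^{i-1})_{k,i\in[\mu]}$. Every square submatrix of such a matrix is nonsingular. Indeed, by Descartes' rule of signs, a nonzero polynomial with at most $r$ monomials has fewer than $r$ positive roots.

### 2) Testing

*Stage 1: locating the bins.* Test each of the $K$ classes defined by the first component of the label. Then reveal the next $\ell$ bits by halving: split every positive class by the next bit and test both halves. This finds all bins that contain defectives, in at most $K(1+2\ell)$ tests. The outcomes are made public.

Group these bins by a fixed rule into *blocks* of between $m$ and $2m-1$ bins. A block is *clean* if each of its bins contains exactly one defective. If there are fewer than $m$ positive bins, they form a single block, which is rejected and sent directly to Stage 4. That block is not clean, since $K\ge m$.

*Stage 2: reading the norms.* To *read* a $6d$-bit function of a segment on a bin, perform two tests for each bit. One pools the items of the bin for which the bit is 0, and the other pools those for which it is 1. The reading fails if, for some bit, both tests are positive. Otherwise it returns a value shared by all defectives in the bin.

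Read $\|x\|^2$ for every positive bin and every segment. The outcomes are made public.

*Stage 3: computing the sums.* For every block, say of $\mu$ bins, every segment, and every $k\in[\mu]$, run a *sum query* with coefficients $a_i=k^{i-1}$. There are at most $cK$ queries. A query either fails or returns $\sigma\in\{0,\dots,G-1\}^d$ and integers $\alpha=(\alpha_1,\dots,\alpha_\mu)$. We require two properties.

- **(P1)** If the query returns $(\sigma,\alpha)$, then the segment $x$ of every defective in the $i$-th bin satisfies $\langle\sigma,x\rangle=\alpha_i$.
- **(P2)** If the block is clean and its defectives have segments $x_1,\dots,x_\mu$, then the query does not fail, and $\sigma$ equals $s=\sum_i a_ix_i$.

The coordinates of $s$ are less than $\mu^\mu2^\ell\le G$, as needed.

In the erasure model the query works as follows. There is one test for each pair $(\sigma,\alpha)$ with $\sigma\in\{0,\dots,G-1\}^d$, $\alpha\in\{0,\dots,2^{6d}-1\}^\mu$ and
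$$\sum_i a_i\alpha_i=\|\sigma\|^2 .$$
Its pool contains, for each $i$, the items of the $i$-th bin whose segment $x$ has $\langle\sigma,x\rangle\ne\alpha_i$.

Tests with the same value of $\|\sigma\|^2$ form a round, and the rounds are run in *decreasing* order of this value. After each round, the doctor announces only whether it contained a negative test. If it did, the query stops and returns the pair of the first negative test. The query fails if all tests are positive. It uses at most
$$\tau=G^d2^{12md}\le2^{5d^2}$$
tests, and (P1) is immediate.

**Lemma 1.** *In a clean block, the query stops in the round with $\|\sigma\|^2=\|s\|^2$. Exactly one of the tests performed is negative, and it has $\sigma=s$.*

*Proof.* The test $(\sigma,\alpha)$ is negative if and only if $\alpha_i=\langle\sigma,x_i\rangle$ for all $i$. In that case $\langle\sigma,s\rangle=\|\sigma\|^2$, and so
$$\|s-\sigma\|^2=\|s\|^2-\|\sigma\|^2 .$$
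This is impossible if $\|\sigma\|>\|s\|$, and it forces $\sigma=s$ if the norms are equal. Conversely, the pair $(s,(\langle s,x_i\rangle)_i)$ is one of the tests, and it is negative. ∎

### 3) Decoding at the Legitimate Receiver

The doctor rejects a block if any of its readings or queries fails. Otherwise, fix a segment and let $(\sigma_k,(\alpha_{ki})_i)$ be the output of query $k$. Let $(\beta_{ik})$ be the inverse of the matrix $(k^{i-1})$, and set $\hat x_i=\sum_k\beta_{ik}\sigma_k$. By (P1), the segment $x$ of *every* defective in the $i$-th bin satisfies
$$\|x-\hat x_i\|^2=\|x\|^2-2\sum_k\beta_{ik}\alpha_{ki}+\|\hat x_i\|^2 .\tag{3}$$
The doctor knows the right-hand side, thanks to Stage 2. The block is accepted if this quantity vanishes for all bins and all segments, and is rejected otherwise.

*Stage 4: rejected blocks.* The doctor announces which blocks were rejected. Their defectives are found by halving over the remaining $cd\ell$ bits of the label, with public outcomes. This takes at most $2cd\ell$ tests per defective.

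### 4) Reliability

By (3), every defective in the $i$-th bin of an accepted block has exactly the decoded label. Labels are distinct, so the block is clean and correctly decoded. By (P2), every clean block is accepted. Stage 4 is exact, so $P_e=0$.

Let $\tau\ge6$ bound the number of tests in a query. Since $16\le d\le\sqrt{\log n}$, the total number of tests is at most
$$K(1+2\ell)+12dcK+\tau cK+2cd\ell K\le\Big(5+\frac{\tau}{256}\Big)K\log n\le\tau K\log n.\tag{4}$$
We pad with empty pools to obtain a fixed length.

### 5) Information Leakage at the Eavesdropper

Let $K_*$ be the number of defectives in blocks that are not clean. Two given defectives share a bin with probability at most $1/(K2^\ell)$. So on average at most $K2^{-\ell}$ defectives share a bin with another defective. A block that is not clean contains at least two such defectives and at most $2m-2$ others. Hence
$$\mathbb E K_*\le mK2^{-\ell}\le mK/d.\tag{5}$$

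Let $R$ consist of the public randomness and, in the erasure model, the erasure pattern. It is independent of $S$. Let $F$ consist of the outcomes of Stages 1, 2 and 4, together with one accept/reject bit per block. Given $R$, these bits form a prefix-free description of $F$. By (2) and (5),
$$H(F\mid R)\le K(2+2\ell)+12dcK+2cd\ell\,\mathbb EK_*=O\Big(\frac md K\log n\Big).\tag{6}$$
The pair $(R,F)$ determines which blocks are clean. It also determines the defectives in all other blocks, and hence every test performed on those blocks.

To account for the rest of Eve's view, we will call some queries of clean blocks *exposed*, and attach a *record* to each query of a clean block. We need the following property, for some $\omega\ge md$.

- **(P3)** $Z$ is a function of $V=(R,F,\text{all records})$. From $V$ one can tell which queries are exposed, and the sum $s$ of each exposed query. Given $(R,F)$, the records have a prefix-free description whose total expected length is at most
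$$d\ell\,\mathbb E[\text{number of exposed queries}]+cK\omega.$$

Put $D=(\omega/d^2)K\log n$. Below, $b$ ranges over clean blocks and $g$ over segments. Let $\mu_b$ be the number of bins in block $b$, and let $\chi_{bg}$ be the number of exposed queries for block $b$ and segment $g$. Since $\sum_{b,g}\mu_b=c(K-K_*)$, equations (2) and (5) give
$$\Big|\,d\ell\,\mathbb E\sum_{b,g}\mu_b-K\log n\Big|\le D.\tag{7}$$

**Lemma 2.** *Assume (P1)–(P3). Let $U\subseteq[N]$ be a function of $(R,F)$, and let $\nu_b$ be the number of defectives of block $b$ that lie in $U$. Then*
$$H(S\cap U\mid V)\ge d\ell\,\mathbb E\sum_{b,g}\min\{\nu_b,\ \mu_b-\chi_{bg}\}-O(D).$$

*Proof.* We have $cK\omega\le D$. So (6) and (P3) give
$$I(S;V)=I(S;V\mid R)\le d\ell\,\mathbb E\sum_{b,g}\chi_{bg}+O(D).$$
Using $H(S)\ge K\log n$ and (7), we obtain
$$H(S\mid V)\ge d\ell\,\mathbb E\sum_{b,g}(\mu_b-\chi_{bg})-O(D).\tag{8}$$

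Now suppose that $V$ and $S\cap U$ are given. For each $(b,g)$ we know $\nu_b$ of the $\mu_b$ vectors $x_i$, and $\chi_{bg}$ of their sums. Write down the first $(\mu_b-\chi_{bg}-\nu_b)^+$ unknown vectors, using $d\ell$ bits for each. At most $\chi_{bg}$ unknown vectors remain. The known sums determine them, because every square submatrix of $(k^{i-1})$ is nonsingular. This recovers $S$, so
$$H(S\mid S\cap U,V)\le d\ell\,\mathbb E\sum_{b,g}(\mu_b-\chi_{bg}-\nu_b)^+.\tag{9}$$
Since $S\cap U$ is a function of $(S,V)$, subtracting (9) from (8) proves the lemma. ∎

In both models, the tests and records are defined in terms of the labels, and the labelling is uniform. For a fixed set $U$, the entropy $H(A_U\mid V)$ therefore depends only on $r=|U|$. Denote it by $f(r)$, and interpolate linearly between integers. By submodularity $f$ is concave, and $f(0)=0$. By (1) and $\log n\ge d^2$,
$$f(r)\ge(1-\varepsilon')\frac rn\log n\quad\Longrightarrow\quad I(A_U;Z)\le\Big(\varepsilon'+\frac2{d^2}\Big)H(A_U).\tag{10}$$

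**Lemma 3.** *Assume (P1)–(P3).*

*(a) If $\chi_{bg}\le\mu_b-1$ always holds, then the scheme is $O(m\omega/d^2)$-secure.*

*(b) Let $U$ contain each item with probability $u$, independently of everything else. Suppose that, given $S$ and the labels, $\Pr(\nu_b+\chi_{bg}>\mu_b)\le\eta$ for all $b$ and $g$. Then the scheme is $(\varepsilon',u)$-secure with $\varepsilon'=O\big((\eta+\omega/d^2)/u\big)$.*

*Proof.* (a) For $1\le i<2m$, let $U_i$ be the union of the $i$-th bins of those clean blocks that have at least $i$ bins. These sets are disjoint and are determined by $(R,F)$. For $U_i$, the minimum in Lemma 2 equals $\mathbf 1\{i\le\mu_b\}$. Subadditivity, Lemma 2 and (7) give
$$Nf(1)=\sum_jH(A_j\mid V)\ge\sum_iH(S\cap U_i\mid V)\ge K\log n-O(mD).$$
Now apply (10) with $r=1$.

(b) We may assume $\eta\le u$. Append $U$ to $R$ and apply Lemma 2. Its left-hand side becomes $\mathbb Ef(|U|)$. On the right-hand side,
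$$\min\{\nu_b,\mu_b-\chi_{bg}\}\ge\nu_b-\mu_b\mathbf 1\{\nu_b+\chi_{bg}>\mu_b\},$$
and this has conditional mean at least $(u-\eta)\mu_b$. By Jensen's inequality and (7),
$$f(uN)\ge\mathbb Ef(|U|)\ge(u-\eta)K\log n-O(D).$$
Concavity gives $f(r)\ge rf(uN)/(uN)$ for all $r\le uN$. Now apply (10). ∎

*Proof of Theorem 1.* Lemma 1 gives (P2). Call a query of a clean block exposed if its unique negative outcome is not erased. Its record consists of $\|s\|^2$, a bit saying whether it is exposed, and, if it is, the pair $(s,\alpha)$.

The norms $\|s\|^2$ determine the Stage 3 announcements for the clean blocks. Together with $(R,F)$, they thus determine all the feedback and all the pools. If a query is exposed, its record locates its only negative test. If it is not, every outcome that Eve sees in it is positive. So $Z$ is a function of $V$.

A record has $7d+1$ bits, plus at most $d(\ell+4m^2)+12md$ bits if the query is exposed. Hence (P3) holds with $\omega=12m^2d$.

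Given $S$ and the labels, the whole execution is fixed, and different queries have their negative tests at different times. Thus $\chi_{bg}$ and $\nu_b$ are independent, with distributions $\mathrm{Bin}(\mu_b,\delta)$ and $\mathrm{Bin}(\mu_b,u)$. Put $\gamma=1-\delta-u$. By Hoeffding's inequality, Lemma 3(b) applies with $\eta=e^{-\gamma^2m}$. The leakage fraction is therefore
$$O\Big(\frac{e^{-\gamma^2m}+m^2/d}{u}\Big).$$
This is at most $\varepsilon$ for $m=\lceil C_1\lambda\rceil$ and $d=\lceil C_2m^2/\varepsilon\rceil$, with suitable $C_1,C_2$ depending on $\delta$ and $u$. For large enough $C$, the hypotheses ensure that $m\le K$ and $d^2\le\log n$. The bound on $T$ follows from (4) with $\tau\le2^{5d^2}$. ∎

## VI. Converse (Necessity)

A test with a nearly balanced outcome must reveal a constant amount about individual items. A secure scheme is therefore forced to use very unbalanced tests, each of which carries little information. The next lemma makes this precise. Let
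$$\psi(q)=(1-q)\log\frac1{1-q}.$$

**Lemma 4.** *Let $S$ have any distribution, let $Y$ be the outcome of a fixed pool $X$, and let $q=\Pr(Y=0)$. Then $\sum_jI(A_j;Y)\ge\psi(q)$. Moreover, for every $\kappa\ge2$,*
$$h(q)\le(\kappa+1)\psi(q)+2^{-\kappa}.\tag{11}$$

*Proof.* For $j\in X$, the event $A_j=1$ forces $Y=1$. Hence, for $q<1$,
$$I(A_j;Y)\ge\Pr(A_j=1)\,D_{\mathrm{KL}}(P_{Y|A_j=1}\,\|\,P_Y)=\Pr(A_j=1)\log\frac1{1-q}.$$
The union bound gives $\sum_{j\in X}\Pr(A_j=1)\ge1-q$, which proves the first claim.

For (11), write $h(q)=\psi(q)+q\log(1/q)$. If $q\le1/2$, then $\psi(q)\ge q$ by concavity. Since $\log y\le y$,
$$q\log(1/q)=\kappa q+q\log(2^{-\kappa}/q)\le\kappa\psi(q)+2^{-\kappa}.$$
If $q\ge1/2$, then $q\log(1/q)\le(1-q)\log e\le2\psi(q)$. ∎

*Proof of Theorem 3.* Let $\Theta$ be all the randomness of the scheme, public or secret. The pool $X_t$ and the lab it is sent to are functions of $(\Theta,Y^{t-1})$.

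Let $\Gamma$ be the erasure pattern or, in the lab model, a uniformly random coalition of $\delta L$ labs. It is independent of $(S,\Theta)$. Include $\Gamma$ in $Z$. In the lab model this replaces each leakage by its average over coalitions. Let $B_t$ indicate that Eve sees test $t$. In both models, $\Pr(B_t=1\mid S,\Theta)=\delta$.

Let $E_t$ consist of $\Gamma$, the times, pools and outcomes of the tests Eve saw before time $t$, the bit $B_t$, and the pool $X_t$ if $B_t=1$. Put $q_t=\Pr(Y_t=0\mid E_t)$. By the chain rule, every function $A$ of $S$ satisfies
$$I(A;Z)\ge\sum_tI(A;B_tY_t\mid E_t).\tag{12}$$
Since $E_t$ is a function of $(\Gamma,\Theta,Y^{t-1})$,
$$\sum_t\mathbb E[B_th(q_t)]=\sum_tH(B_tY_t\mid E_t)\ge\sum_tH(B_tY_t\mid\Gamma,\Theta,Y^{t-1})=\delta H(Y^T\mid\Theta)\ge\delta H_0.\tag{13}$$
The last step is Fano's inequality.

(a) The variable $B_tY_t$ is a function of $(S,E_t)$. So (12) with $A=S$, combined with (13), gives $I(S;Z)\ge\delta H_0$. In the lab model, some coalition attains at least this average. The second claim follows from $H(A_U\mid Z)\le H(S)-\delta H_0$ and $H(A_U)\ge(|U|/N)H(S)$.

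(b) Apply (12) to each $A_j$, and apply Lemma 4 to the conditional distribution of $S$ given $E_t$. This gives
$$\varepsilon Nh(1/n)\ge\sum_jI(A_j;Z)\ge\sum_t\mathbb E[B_t\psi(q_t)].$$
Combining this with (11) and (13),
$$\delta H_0\le(\kappa+1)\varepsilon Nh(1/n)+2^{-\kappa}\delta T .$$
The hypotheses give $H_0\ge0.8K\log n$ and $Nh(1/n)\le1.15K\log n$. Choose $\kappa=\delta/(2\varepsilon)-1\ge2$. Then
$$T\ge 0.225\cdot2^{\kappa}K\log n\ge2^{\delta/(2\varepsilon)-4}K\log n.\qquad∎$$

## VII. Curious and Colluding Labs and a Proof for Theorem 2

The query of Section V searches for all of $s$ at once, which costs $2^{O(d^2)}$ tests. In the lab model, a lab's pools may depend on its own earlier outcomes without revealing them to the other labs. We use this to find $s$ one scale at a time, with $2^{O(d)}$ tests. At each scale the inner products are rounded and reduced modulo a small integer, so that they reveal few bits.

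We keep the rest of the construction. Lab 1 performs Stages 1, 2 and 4, and the doctor posts their outcomes. In Stage 3, query $k$ is assigned to lab $k\bmod L$.

### 1) Testing

Add independent variables $\xi_1,\dots,\xi_{10d}$, uniform on $[-1/4,1/4]$, to the public randomness. Let $Q=12\mu d^2+1$. For $\theta\in\mathbb Z_Q^\mu$, let $\mathrm{val}(\theta)$ be the integer in $[-6\mu d^2,6\mu d^2]$ that is congruent to $\sum_i\theta_i$ modulo $Q$.

The query maintains a cube $z+[-\Delta,\Delta]^d$, starting from $z=0$ and $\Delta=G$. It runs $10d$ steps. Each step uses the next variable $\xi$ and proceeds as follows.

1. Set $z'=z+\xi\Delta(1,\dots,1)$ and $\rho=\Delta/(4\mu d)$. For $v\in\{-1,1\}^d$ and $i\in[\mu]$, define
$$\varphi_{i,v}(x)=\Big\lfloor\frac{\langle v,\ a_ix-z'/\mu\rangle}{\rho}\Big\rfloor .$$
2. Associate a test with each pair $(v,\theta)\in\{-1,1\}^d\times\mathbb Z_Q^\mu$. Its pool contains, for each $i$, the items of the $i$-th bin with $\varphi_{i,v}(x)\not\equiv\theta_i\pmod Q$.
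3. Perform these tests one at a time, in a fixed order in which $\mathrm{val}(\theta)$ is non-increasing. Stop at the first negative test $(v,\theta)$. If there is none, the query fails.
4. Replace $z$ by $z'+(\Delta/2)v$, and then replace $\Delta$ by $3\Delta/4$.

At the end, $\Delta\le2^{3d}(3/4)^{10d}<1/2$, so the cube contains at most one point $\sigma$ of $\{0,\dots,G-1\}^d$. If it contains none, the query fails. Otherwise the lab reads $\alpha_i=\langle\sigma,x\rangle$ on each bin, and the query fails if a reading fails. This ensures (P1).

Unused time slots are filled with empty pools, so that the length of a query depends only on $\mu$ and $d$. The times of a lab's tests are then determined by public information. Since $\mu<2m\le\sqrt d$, each query has length at most
$$10d\,2^dQ^{\mu}+12d\mu\le\tau=2^{O(d)}.$$

### 2) Reliability

**Lemma 5.** *Suppose that the block is clean and that $s$ lies in the cube at the start of a step. Put $w=s-z'$. Then the step finds a negative test $(v,\theta)$, and*
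$$v_pw_p>-\frac{\Delta}{8d}\quad\text{for every coordinate }p.\tag{14}$$
*Moreover, $s$ lies in the new cube.*

*Proof.* We have $\|w\|_\infty\le5\Delta/4$, so $|\langle v,w\rangle|/\rho\le5\mu d^2$ for all $v$. Let $\Phi(v)=\sum_i\varphi_{i,v}(x_i)$. Then
$$\langle v,w\rangle/\rho-\mu<\Phi(v)\le\langle v,w\rangle/\rho ,$$
and in particular $|\Phi(v)|\le6\mu d^2$. For each $v$, exactly one $\theta$ gives a negative test, and for that $\theta$ we have $\mathrm{val}(\theta)=\Phi(v)$.

The first negative test therefore maximizes $\Phi$. Comparing it with the vector of signs of $w$ gives
$$\langle v,w\rangle>\|w\|_1-\mu\rho=\|w\|_1-\frac{\Delta}{4d}.$$
Since $\|w\|_1-\langle v,w\rangle=2\sum_{p:\,v_pw_p<0}|w_p|$, this proves (14).

It follows that $v_pw_p\in[-\Delta/4,5\Delta/4]$ for every $p$. Hence $|w_p-(\Delta/2)v_p|\le3\Delta/4$, which says that $s$ lies in the new cube. ∎

By induction, a query in a clean block ends with $\sigma=s$, and its readings succeed. So (P2) holds and the scheme has zero error. By (4), it uses $T\le2^{O(d)}K\log n$ tests.

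### 3) Information Leakage at the Labs

Fix a coalition, and call a query of a clean block exposed if it is assigned to one of the coalition's labs. The record of an exposed query consists of $s$, the pair $(v,\theta)$ from each step, and $\alpha$. The other records are empty. Together with $(R,F)$, the records determine every pool and outcome that the coalition sees.

We describe a record as follows. First write $s$, using $d\ell+4m^2d$ bits. Then go through the steps in order. At each step, $w$ can be computed from $s$, $R$ and the earlier steps. By (14), $v_p$ is the sign of $w_p$ unless $|w_p|<\Delta/(8d)$. So it suffices to write $\theta$, using $\mu\lceil\log Q\rceil$ bits, and one bit for each such exceptional coordinate. Finally write $\alpha$, using $6d\mu$ bits. This description is prefix-free given $(R,F)$.

The variable $\xi$ of a step is independent of $S$, the labels and the center $z$. Coordinate $p$ is exceptional only if $\xi$ falls in a particular interval of length $1/(4d)$, which has probability at most $1/(2d)$. So each step has at most $1/2$ exceptional coordinates on average. Therefore (P3) holds with
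$$\omega=O(m^2d\log d).$$

*Proof of Theorem 2(a).* Take $m=L$. Since $\mu_b\ge L$, every lab handles at least one query for each block and segment. So $\chi_{bg}\le\mu_b-1$ for every coalition of at most $L-1$ labs. By Lemma 3(a), the leakage fraction is $O(L^3\log d/d)$.

This is at most $\varepsilon$ for $d=\lceil C_1\lambda/\varepsilon\rceil$ with $C_1=C_1(L)$ large enough, and then also $d\ge4m^2$. For large enough $C$, the hypothesis on $n$ gives $d^2\le\log n$, and $T\le2^{O(d)}K\log n\le 2^{C\lambda/\varepsilon}K\log n$. ∎

*Proof of Theorem 2(b).* Let $\gamma=1-\delta-u$, and take $m\ge2L/\gamma$. Then
$$\chi_{bg}\le\delta L\lceil\mu_b/L\rceil\le(\delta+\gamma/2)\mu_b .$$
So $\nu_b+\chi_{bg}>\mu_b$ requires $\nu_b>(u+\gamma/2)\mu_b$. By Hoeffding's inequality, this has probability at most $e^{-\gamma^2m/2}$. By Lemma 3(b), the leakage fraction is
$$O\Big(\frac{e^{-\gamma^2m/2}+m^2\log d/d}{u}\Big).$$
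This is at most $\varepsilon$ for $m=\lceil C_1\lambda\rceil$ and $d=\lceil C_2\lambda^3/\varepsilon\rceil$, with suitable $C_1,C_2$ depending on $L$, $\delta$ and $u$. For large enough $C$, the hypotheses give $m\le K$ and $d^2\le\log n$, and the bound on $T$ follows. ∎

## VIII. Conclusions

When Eve knows the pools, she must learn essentially a $\delta$ fraction of the information in the defective set. We showed that, for large $K$ and $N/K$, this information can be confined almost entirely to relations among the defectives. Every set of at most $uN$ items, with $u<1-\delta$, then keeps all but an $\varepsilon$ fraction of its entropy. This needs no key, and for fixed $\varepsilon$ it costs a constant factor in the number of tests.

For curious labs, our upper and lower bounds on the logarithm of this factor differ by $O(\log(1/\varepsilon))$ in the case of single items. For the erasure eavesdropper with public feedback, that logarithm lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-2}\log^4(1/\varepsilon))$. Closing these gaps remains open, as do the noisy and non-adaptive cases.

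## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

[2] M. Aldridge, O. Johnson and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, 2019.

[3] A. Cohen, A. Cohen and O. Gurewitz, "Secure group testing," arXiv:1607.04849.

[4] A. Cohen, A. Cohen and O. Gurewitz, "Secure adaptive group testing," arXiv:1801.04735. Conference version with S. Jaggi, *IEEE ISIT*, 2018.

[5] N. Homer et al., "Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays," *PLoS Genetics*, 2008.

[6] M. J. Atallah, K. B. Frikken, M. Blanton and Y. Cho, "Private combinatorial group testing," *ACM ASIACCS*, 2008.

[7] M. Gonen, M. Langberg and A. Sprintson, "On subset retrieval and group testing problems with differential privacy constraints," arXiv:2501.13278.

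[8] L. V. Truong, M. Aldridge and J. Scarlett, "On the all-or-nothing behavior of Bernoulli group testing," arXiv:2001.10137.

[9] A. B. Carleial and M. E. Hellman, "A note on Wyner's wiretap channel," *IEEE Trans. Inf. Theory*, 1977.

[10] K. Bhattad and K. R. Narayanan, "Weakly secure network coding," *NetCod*, 2005.

[11] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, 1946.

[12] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

[13] A. K. Chandra, M. L. Furst and R. J. Lipton, "Multi-party protocols," *ACM STOC*, 1983.

[14] N. Alon, A. Moitra and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," arXiv:1111.0253.

[15] P. Papakonstantinou, D. Scheder and H. Song, "Overlays and limited memory communication," *IEEE Conference on Computational Complexity*, 2014.
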